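\documentclass[letterpaper,10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}

\title{A short proof of data-driven dissipativity verification by Taylor polynomial approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martin and Allg\"ower gave a sum of squares condition which certifies that an unknown nonlinear system is dissipative on a compact convex set for a polynomial supply rate. Their theorem assumes known bounds on the derivatives of some order, known bounds on the noise, and a data matrix of full row rank. Its main step is to show that a linear matrix inequality built from the data is solvable, and that every solution yields an ellipsoid containing the unknown Taylor coefficients. The existing proof of this step uses the dualization lemma twice and takes two Schur complements. We obtain the inclusion by evaluating the inequality at one explicit vector, and solvability by placing the center of the ellipsoid at the origin. The result is a self-contained proof of the full theorem from Taylor's theorem, the Cauchy--Schwarz inequality, and elementary matrix algebra.
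\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} feedback theorems require no model of the plant, but only a dissipation inequality \cite{Willems}. Since accurate nonlinear models are hard to obtain, it is attractive to certify such an inequality directly from measurements. Finitely many noisy samples do not determine the dynamics. A certificate must therefore cover a whole set of systems, and one has to prove that the true system belongs to this set.

For linear systems, \cite{Koch} and \cite{WaardeDissi} derive certificates of this kind, and \cite{MAPoly} treats polynomial systems. For known nonlinear dynamics, \cite{Zakeri} verifies dissipativity through Taylor polynomials (TPs). Martin and Allg\"ower \cite{MAconf,MA} combine the two ideas. They bound the Taylor remainder by a polynomial and enclose the unknown Taylor coefficients in a matrix ellipsoid computed from data. This gives an envelope for the graph of the dynamics \cite[Theorem~9]{MA} and their main result, a sum of squares (SOS) test for dissipativity \cite[Theorem~15]{MA}. Both hold on a compact convex set, under known derivative and noise bounds and a rank condition on the data. Related methods are surveyed in \cite{Survey}.

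Most of the work behind these theorems concerns the ellipsoid \cite[Proposition~7]{MA}. It is computed from a linear matrix inequality (LMI) that goes back to \cite[Section~3.7.2]{Boyd} and, for matrix ellipsoids, to \cite{Tradeoffs}. The LMI naturally constrains the transpose of the coefficient matrix, whereas the SOS test needs a constraint on the matrix itself. For that reason, \cite{MA} follows \cite[Proposition~8]{MANLM} and first applies the dualization lemma \cite[Lemma~4.9]{SW} to each sample. It merges the resulting constraints by an outer approximation, which rests on a Schur complement and the S-procedure, and then dualizes again. Solvability of the LMI takes another Schur complement.

Other treatments of the transposition are available. An inertia proof of dualization is given in \cite[Lemma~3]{WaardeDissi}. Matrix ellipsoids are parametrized by contractions and matrix square roots in \cite[Proposition~1]{Petersen} and \cite[Theorem~3.3]{QMI}. Moreover, \cite{Braendle} avoids dualization, but constructs different sets for this purpose.

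The contribution of this note is a proof of the two theorems of \cite{MA}, with the same LMI, ellipsoid, and SOS condition, in which no dual set appears. One substitution turns the quadratic form of the LMI into the quadratic form of the desired ellipsoid plus nonnegative terms, see \eqref{Identity}. No dualization lemma, Schur complement, inertia count, or matrix square root is needed. The Taylor estimate at the beginning and the multiplier argument at the end are essentially those of \cite{MA}, and we include them to make the proof complete.

Section~\ref{SecNot} fixes the notation. Section~\ref{SecEnv} proves the set-membership and the envelope, and Section~\ref{SecDissi} deduces dissipativity. Section~\ref{SecCon} contains concluding remarks.

\section{Notation}\label{SecNot}

We write $\|v\|$ for the Euclidean norm, $I$ for an identity matrix, and $(a,b,c)$ for the column obtained by stacking $a$, $b$, and $c$. Definiteness always refers to symmetric matrices. For a multi-index $\alpha\in\mathbb{N}^n$, the symbols $|\alpha|$, $\alpha!$, $\xi^\alpha$, and $\partial^\alpha$ have their usual meaning. The real polynomials in $\xi$ are denoted by $\R[\xi]$. A polynomial or polynomial matrix is SOS if it equals $Q^TQ$ for a polynomial matrix $Q$. It is then positive semidefinite at every point, which is the only property we use.

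\section{Data-based envelope for nonlinear functions}\label{SecEnv}

This section encloses the graph of an unknown function using noisy samples. The objects and statements are those of \cite[Section~III]{MA}, in shorter notation.

\subsection{Problem setup}

Let $\mathbb{D}\subset\R^n$ be compact and convex, let $\omega\in\mathbb{D}$, and let $f:\mathbb{D}\to\R^{n_y}$ be $k+1$ times continuously differentiable. We are given points $\xi_i\in\mathbb{D}$ and values
\begin{equation}\label{Data}
y_i=f(\xi_i)+d_i,\qquad i=1,\dots,S.
\end{equation}

\begin{assu}[Derivative bounds]\label{AssDer}
Constants $M_{j,\alpha}\geq0$ are known such that $|\partial^\alpha f_j|\leq M_{j,\alpha}$ on $\mathbb{D}$ for $j=1,\dots,n_y$ and $|\alpha|=k+1$.
\end{assu}

\begin{assu}[Noise bounds]\label{AssNoise}
Numbers $\epsilon_i$, which may depend on the data, are known such that $\|d_i\|\leq\epsilon_i$ for all $i$.
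\end{assu}

Let $z(\xi)\in\R^{n_z}$ list the polynomials $(\xi-\omega)^\alpha/\alpha!$ with $|\alpha|\leq k$. The TP of $f$ of order $k$ at $\omega$ is then $A^*z(\xi)$, where the unknown matrix $A^*\in\R^{n_y\times n_z}$ has the entries $\partial^\alpha f_j(\omega)$. We set $z_i=z(\xi_i)$ and $Z=\begin{bmatrix}z_1&\cdots&z_S\end{bmatrix}$.

\subsection{Error of the TP approximation}

Let $\kappa_j$ be the number of $\alpha$ with $M_{j,\alpha}\neq0$. Define $r(\xi)\geq0$, the polynomial $\rho$, and the numbers $q_i$ by
\begin{align*}
r(\xi)^2&=\sum_{j=1}^{n_y}\Bigg(\sum_{|\alpha|=k+1}\frac{M_{j,\alpha}}{\alpha!}\,|(\xi-\omega)^\alpha|\Bigg)^2,\\
\rho(\xi)&=\sum_{j=1}^{n_y}\kappa_j\sum_{|\alpha|=k+1}\frac{M_{j,\alpha}^2}{\alpha!^2}(\xi-\omega)^{2\alpha},\\
q_i&=(r(\xi_i)+\epsilon_i)^2.
\end{align*}
In \cite{MA}, $r^2$ and $\rho$ appear as the sums of the bounds $R_k^{\text{abs}}$ and $R_k^{\text{poly}}$ over the components of $f$. The coefficient matrices that fit the data within these tolerances form the set
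\begin{equation*}
\bar\Sigma=\{A:\|Az_i-y_i\|^2\leq q_i,\ i=1,\dots,S\}.
\end{equation*}

\begin{lem}[Remainder and residuals]\label{LemTaylor}
Under Assumptions~\ref{AssDer} and~\ref{AssNoise}, we have $A^*\in\bar\Sigma$ and
\begin{equation}\label{Sector}
\|f(\xi)-A^*z(\xi)\|^2\leq r(\xi)^2\leq\rho(\xi),\qquad\xi\in\mathbb{D}.
\end{equation}
\end{lem}

\begin{proof}
The segment from $\omega$ to $\xi$ lies in $\mathbb{D}$. By Taylor's theorem, it contains for each $j$ a point $\zeta_j$ with
\begin{equation*}
f_j(\xi)-(A^*z(\xi))_j=\sum_{|\alpha|=k+1}\frac{\partial^\alpha f_j(\zeta_j)}{\alpha!}(\xi-\omega)^\alpha.
\end{equation*}
Assumption~\ref{AssDer} now gives the first inequality in \eqref{Sector}. The second is the Cauchy--Schwarz inequality for sums of $\kappa_j$ terms. Finally, $\|A^*z_i-y_i\|\leq r(\xi_i)+\epsilon_i$ by the triangle inequality.
\end{proof}

\subsection{Set-membership by one substitution}

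Consider the LMI
\begin{equation}\label{LMI}
L=\begin{bmatrix}P&B&0\\B^T&-I&B^T\\0&B&-P\end{bmatrix}
-\sum_{i=1}^S\eta_i\begin{bmatrix}\Xi_i&0\\0&0\end{bmatrix}\prec0
\end{equation}
with the data matrices
\begin{equation*}
\Xi_i=\begin{bmatrix}z_iz_i^T&-z_iy_i^T\\-y_iz_i^T&y_iy_i^T-q_iI\end{bmatrix}.
\end{equation*}
A solution consists of an $n_z\times n_z$ matrix $P\succ0$, an $n_z\times n_y$ matrix $B$, and scalars $\eta_i\geq0$. (In \cite{MA}, $P$ and $B$ are called $\Xi_{1\text{p}}$ and $\Xi_{2\text{p}}$.) From a solution, one computes
\begin{gather}
\begin{bmatrix}\Delta_1&\Delta_2\\\Delta_2^T&\Delta_3\end{bmatrix}
=\begin{bmatrix}P&B\\B^T&B^TP^{-1}B-I\end{bmatrix}^{-1},\label{Inverse}\\
\Delta_*=\begin{bmatrix}-\Delta_1&\Delta_2\\\Delta_2^T&-\Delta_3\end{bmatrix},\notag
\end{gather}
where $\Delta_1$ is $n_z\times n_z$, and the matrix ellipsoid
\begin{equation}\label{Ellipsoid}
\tilde\Sigma=\left\{A:\begin{bmatrix}I\\A\end{bmatrix}^T\Delta_*\begin{bmatrix}I\\A\end{bmatrix}\preceq0\right\}.
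\end{equation}

\begin{prop}[Ellipsoidal superset]\label{PropMain}
If $Z$ has full row rank, then \eqref{LMI} has a solution. For every solution, the inverse in \eqref{Inverse} exists and $\bar\Sigma\subseteq\tilde\Sigma$.
\end{prop}

\begin{proof}
The quadratic form of $L$ at the vector $(a,b,c)$ is
\begin{equation}\label{Form}
\begin{aligned}
\ell(a,b,c)={}&(a+c)^T\big(P(a-c)+2Bb\big)-\|b\|^2\\
&+\sum_i\eta_i\big(q_i\|b\|^2-(z_i^Ta-y_i^Tb)^2\big).
\end{aligned}
\end{equation}

\emph{Solvability.} Choose $\eta>0$ with $\eta\sum_iq_i<1$. The form
\begin{equation*}
N(a,b)=\Big(1-\eta\sum_iq_i\Big)\|b\|^2+\eta\sum_i(z_i^Ta-y_i^Tb)^2
\end{equation*}
is positive definite, because $N(a,b)=0$ forces $b=0$ and $Z^Ta=0$. For $B=0$, $P=\delta I$, and all $\eta_i=\eta$, we get $\ell=\delta\|a\|^2-N(a,b)-\delta\|c\|^2$. This is negative definite for small $\delta>0$.

\emph{Inclusion.} Take any solution and put $C=-B^TP^{-1}$, so that $B=-PC^T$. The product
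\begin{equation*}
\begin{bmatrix}P&-PC^T\\-CP&CPC^T-I\end{bmatrix}
\begin{bmatrix}P^{-1}-C^TC&-C^T\\-C&-I\end{bmatrix}=I
\end{equation*}
exhibits the inverse in \eqref{Inverse}. Hence, for all $v$ and $w$,
\begin{equation}\label{Delta}
\begin{bmatrix}v\\w\end{bmatrix}^T\Delta_*\begin{bmatrix}v\\w\end{bmatrix}=\|w-Cv\|^2-v^TP^{-1}v.
\end{equation}
Given $A\in\bar\Sigma$ and $v\in\R^{n_z}$, evaluate \eqref{Form} at
\begin{equation}\label{Test}
b=(A-C)v,\qquad a=A^Tb,\qquad c=P^{-1}v-a.
\end{equation}
The first term of \eqref{Form} becomes
\begin{equation*}
v^TP^{-1}\big(2P(A-C)^Tb-v\big)=2\|b\|^2-v^TP^{-1}v.
\end{equation*}
Together with \eqref{Delta}, this gives
\begin{equation}\label{Identity}
\begin{aligned}
\ell(a,b,c)={}&\begin{bmatrix}v\\Av\end{bmatrix}^T\Delta_*\begin{bmatrix}v\\Av\end{bmatrix}\\
&+\sum_i\eta_i\big(q_i\|b\|^2-((Az_i-y_i)^Tb)^2\big).
\end{aligned}
\end{equation}
The left-hand side is nonpositive by \eqref{LMI}. Each term of the sum is nonnegative by the Cauchy--Schwarz inequality and $A\in\bar\Sigma$. Thus, the term with $\Delta_*$ is nonpositive for every $v$, which means $A\in\tilde\Sigma$.
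\end{proof}

\begin{rmk}[Origin of the substitution]
In \eqref{Test}, the choice $a=A^Tb$ turns the data terms into residuals, as in the S-procedure step of \cite{MANLM}. The choice of $b$ is borrowed from the textbook proof that a matrix $M$ and its transpose have the same operator norm, where $M^T$ is applied to $Mv$. The center $C$ is the usual one \cite{Boyd,Petersen}. With these known ingredients, one could also take a Schur complement in \eqref{LMI}, apply the S-procedure, complete the square to reach $(A-C)P(A-C)^T\preceq I$, and transpose the contraction $(A-C)P^{1/2}$. The choice of $c$ makes this chain unnecessary. Instead of eliminating the third block of the LMI, we use it to cancel $P$ in the first term of \eqref{Form}.
\end{rmk}

\begin{rmk}[Role of the rank condition]
If $Z^Ta=0$ for some $a\neq0$, then $\ell(a,0,0)=a^TPa>0$. Hence, \eqref{LMI} is solvable exactly when $Z$ has full row rank, whatever the numbers $q_i$ are. In particular, bounds $M_{j,\alpha}$ that are too small do not make the LMI infeasible, contrary to a comment in \cite[Section~III-D]{MA}. The theorems below do not depend on that comment.
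\end{rmk}

The envelope of \cite[Theorem~9]{MA} follows at once.

\begin{thm}[Envelope of the graph]\label{ThmEnv}
Suppose that Assumptions~\ref{AssDer} and~\ref{AssNoise} hold and that $Z$ has full row rank. Then \eqref{LMI} is solvable. For every solution, $A^*\in\tilde\Sigma$ and the graph of $f$ is contained in
\begin{equation*}
\bigcup_{A\in\tilde\Sigma}\big\{(\xi,y)\in\mathbb{D}\times\R^{n_y}:\|y-Az(\xi)\|^2\leq\rho(\xi)\big\}.
\end{equation*}
\end{thm}

\begin{proof}
Lemma~\ref{LemTaylor} and Proposition~\ref{PropMain} give solvability and $A^*\in\bar\Sigma\subseteq\tilde\Sigma$. By \eqref{Sector}, the set with $A=A^*$ contains the graph.
\end{proof}

\section{Dissipativity verification from noisy data}\label{SecDissi}

We now turn to the unknown system
\begin{equation}\label{System}
\dot x=f(x,u),\qquad x\in\R^{n_x},\quad u\in\R^{n_u},
\end{equation}
where $f$ is $k+1$ times continuously differentiable on a compact convex set
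\begin{equation*}
\mathbb{P}=\{(x,u):p_j(x,u)\leq0,\ j=1,\dots,n_p\}
\end{equation*}
with $p_j\in\R[x,u]$. Section~\ref{SecEnv} applies with $\xi=(x,u)$, $\mathbb{D}=\mathbb{P}$, and $n_y=n_x$. In particular, $\omega$ and the sampled pairs $\xi_i$ lie in $\mathbb{P}$, and the values $y_i$ in \eqref{Data} are noisy velocities.

\begin{defn}[Dissipativity]
System \eqref{System} is dissipative on $\mathbb{P}$ for the supply rate $s$ if there is a continuous function $\lambda\geq0$ on the projection of $\mathbb{P}$ to $\R^{n_x}$, called a storage function, such that
\begin{equation}\label{DissiIneq}
\lambda(x(T))-\lambda(x(0))\leq\int_0^Ts(x(t),u(t))\,\mathrm{d}t
\end{equation}
for every $T\geq0$ and every trajectory that stays in $\mathbb{P}$ on $[0,T]$.
\end{defn}

Fix a solution of \eqref{LMI} and a supply rate $s\in\R[x,u]$. Consider a polynomial vector $m(x)$, a matrix $\mathcal{X}\succeq0$, and polynomials $t_1,\dots,t_{n_p},\tau_{\text{sec}},\tau_{\text{sm}}\in\R[x,u]$. They determine a unique symmetric polynomial matrix $\Psi(x,u)$ such that
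\begin{equation}\label{Psi}
\begin{aligned}
\sigma^T\Psi\sigma={}&-2m^T\mathcal{X}\frac{\partial m}{\partial x}y+s+\sum_{j=1}^{n_p}t_jp_j\\
&+\tau_{\text{sec}}\big(\|y-w\|^2-\rho\big)
+\tau_{\text{sm}}\begin{bmatrix}z\\w\end{bmatrix}^T\Delta_*\begin{bmatrix}z\\w\end{bmatrix}
\end{aligned}
\end{equation}
for all $\sigma=(y,w,1)$ with $y,w\in\R^{n_x}$. This is the matrix $\Psi$ of \cite[Theorem~15]{MA}. The five terms in \eqref{Psi} correspond to the five diagonal blocks in its definition there.

\begin{thm}[SOS test of Martin and Allg\"ower]\label{ThmDissi}
Suppose that Assumptions~\ref{AssDer} and~\ref{AssNoise} hold and that $Z$ has full row rank. Then the set-membership \eqref{Ellipsoid} exists and contains $A^*$. If, moreover, there are $m$, $\mathcal{X}\succeq0$, and SOS polynomials $t_1,\dots,t_{n_p},\tau_{\text{sec}},\tau_{\text{sm}}$ for which $\Psi$ is an SOS matrix, then system \eqref{System} is dissipative on $\mathbb{P}$ for the supply rate $s$, with storage function $\lambda=m^T\mathcal{X}m$.
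\end{thm}

\begin{proof}
The first claim is part of Theorem~\ref{ThmEnv}. Fix $(x,u)\in\mathbb{P}$ and put $y=f(x,u)$ and $w=A^*z(x,u)$ in \eqref{Psi}. The left-hand side and all multipliers are nonnegative. The last three terms are therefore nonpositive, by the definition of $\mathbb{P}$, by \eqref{Sector}, and by $A^*\in\tilde\Sigma$, respectively. Hence,
\begin{equation*}
\frac{\partial\lambda}{\partial x}f=2m^T\mathcal{X}\frac{\partial m}{\partial x}f\leq s\qquad\text{on }\mathbb{P}.
\end{equation*}
Integration along a trajectory gives \eqref{DissiIneq}, and $\lambda\geq0$ because $\mathcal{X}\succeq0$.
\end{proof}

\section{Conclusions}\label{SecCon}

We proved the envelope theorem and the dissipativity theorem of \cite{MA} under their original hypotheses and for every solution of the original LMI. Both solvability of the LMI and the set-membership were read off from the quadratic form \eqref{Form}. The piecewise and incremental tests \cite[Corollaries~17 and~24]{MA} were not reproved here. They use the same ellipsoids, so Proposition~\ref{PropMain} also removes the dualization lemma from their proofs.

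\begin{thebibliography}{99}

\bibitem{Willems}
J.~C. Willems, ``Dissipative dynamical systems part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, pp.~321--351, 1972.

\bibitem{Koch}
A.~Koch, J.~Berberich, and F.~Allg\"ower, ``Provably robust verification of dissipativity properties from data,'' arXiv:2006.05974, 2020.

\bibitem{WaardeDissi}
H.~J. van Waarde, M.~K. Camlibel, P.~Rapisarda, and H.~L. Trentelman, ``Data-driven dissipativity analysis: Application of the matrix S-lemma,'' arXiv:2109.02090, 2021.

\bibitem{MAPoly}
T.~Martin and F.~Allg\"ower, ``Dissipativity verification with guarantees for polynomial systems from noisy input-state data,'' arXiv:2008.03231, 2020.

\bibitem{Zakeri}
H.~Zakeri and P.~J. Antsaklis, ``Passivity and passivity indices of nonlinear systems under operational limitations using approximations,'' arXiv:1901.00852, 2019.

\bibitem{MAconf}
T.~Martin and F.~Allg\"ower, ``Determining dissipativity for nonlinear systems from noisy data using Taylor polynomial approximation,'' in \emph{Proc. American Control Conf.}, 2022.

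\bibitem{MA}
T.~Martin and F.~Allg\"ower, ``Data-driven system analysis of nonlinear systems using polynomial approximation,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~4261--4274, 2024. Numbering refers to the extended version, arXiv:2108.11298.

\bibitem{Survey}
T.~Martin, T.~B. Sch\"on, and F.~Allg\"ower, ``Guarantees for data-driven control of nonlinear systems using semidefinite programming: A survey,'' \emph{Annu. Rev. Control}, vol.~56, 100911, 2023.

\bibitem{Boyd}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{Tradeoffs}
A.~Bisoffi, C.~De~Persis, and P.~Tesi, ``Trade-offs in learning controllers from noisy data,'' \emph{Syst. Control Lett.}, vol.~154, 104985, 2021.

\bibitem{MANLM}
T.~Martin and F.~Allg\"ower, ``Data-driven inference on optimal input-output properties of polynomial systems with focus on nonlinearity measures,'' \emph{IEEE Trans. Autom. Control}, vol.~68, pp.~2832--2847, 2023. Numbering refers to arXiv:2103.10306.

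\bibitem{SW}
C.~W. Scherer and S.~Weiland, \emph{Linear Matrix Inequalities in Control}. Lecture notes, Dutch Institute of Systems and Control.

\bibitem{Petersen}
A.~Bisoffi, C.~De~Persis, and P.~Tesi, ``Data-driven control via Petersen's lemma,'' \emph{Automatica}, vol.~145, 110537, 2022. Numbering refers to arXiv:2109.12175.

\bibitem{QMI}
H.~J. van Waarde, M.~K. Camlibel, J.~Eising, and H.~L. Trentelman, ``Quadratic matrix inequalities with applications to data-based control,'' \emph{SIAM J. Control Optim.}, vol.~61, 2023. Numbering refers to arXiv:2203.12959.

\bibitem{Braendle}
F.~Br\"andle and F.~Allg\"ower, ``Data-driven estimator synthesis with instantaneous noise,'' arXiv:2504.08299, 2025.

\end{thebibliography}

\end{document}
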